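\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Weak real perturbations leave the transverse-field Ising model sign-free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ground state of a transverse-field Ising model is unique and has positive amplitudes. This property underlies the reconstruction of interactions from snapshots of Rydberg-atom arrays. Its usual proof requires stoquasticity, which an arbitrarily weak exchange coupling can destroy. We prove that the property itself survives every real few-body perturbation whose strength per site lies below a threshold independent of the system size. All matrix elements of $e^{-\beta H}$ are then positive beyond a size-independent imaginary time. We need a transverse field of at least $\Omega$ on every site and a bound $\Lambda\geq\Omega$ on the diagonal interactions per site, but no spectral gap and no lattice structure. For exchange couplings of strength $\kappa$ per site, the condition is $\kappa\Lambda\leq\Omega^2/300$. Under this condition, and with the other parameters known, spin-spin correlators determine the Ising couplings. The inversion is stable uniformly in size when the unknown couplings lie on a graph of bounded degree. The same scale marks a threshold in computational complexity. For bounded degree and polynomially bounded couplings, ground-energy estimation lies in the classical class AM when $\kappa\Lambda\leq\Omega^2/300$, and it is QMA-complete when $\kappa\Lambda$ may reach $24\,\Omega^2$.
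\end{abstract}

\maketitle

\section{Introduction}

Arrays of Rydberg atoms realize the transverse-field Ising model (TFIM) at sizes where its ground state is difficult to compute~\cite{Browaeys}. Much of our ability to interpret such experiments rests on the fact that the TFIM is stoquastic: with a suitable sign convention, its off-diagonal matrix elements in the measurement basis are nonpositive. The Perron-Frobenius theorem then makes the ground state unique and positive. Consequently, the distribution of snapshots fixes the wave function~\cite{Torlai}, and the partition function is a sum of positive weights. Ground-energy estimation also admits a classical interactive proof, that is, it lies in the class AM~\cite{BDOT}.

Positivity matters for Hamiltonian learning as well. Simard \textit{et al.}~\cite{Simard} trained graph neural networks to infer interactions from ground-state correlators, and found that networks trained on small arrays extrapolate to larger ones. They justified the learning task with an analog of the theorems of Hohenberg and Kohn~\cite{HK} and Henderson~\cite{Henderson}: the correlators of the TFIM determine its couplings. Their key lemma is that $e^{-\beta H}$ has positive entries, because every term of its series expansion is nonnegative. They suggested that the theorem should extend beyond stoquastic systems whenever distinct couplings cannot share a ground state, and they left this proviso open.

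Stoquasticity of the TFIM is fragile. Rydberg platforms also host spin-exchange interactions~\cite{Browaeys,Scholl}, and an exchange term of the wrong sign, however small, puts negative terms in the series. A continuity argument preserves positivity only in a window controlled by the spectral gap and by the smallest amplitude, both of which can be exponentially small in the number of atoms. Classifications by the type of interaction also suggest an abrupt change. The TFIM is complete for StoqMA, a subclass of AM~\cite{BravyiHastings}, whereas allowing exchange terms makes the problem complete for QMA, the quantum analog of NP~\cite{CubittMontanaro}.

Several routes beyond stoquasticity are known. \textbf{i}) One can remove the signs by a product change of basis~\cite{KlassenTerhal} or by a diagonal one~\cite{KarakashianHen}. \textbf{ii}) Special structure can force positivity, as in solvable chains~\cite{Suzuki,KaironClark} and in models with a Lee-Yang property~\cite{Wong}. \textbf{iii}) A matrix exponential can become positive after a finite time~\cite{Noutsos}. This possibility was noted in Ref.~\cite{KlassenTerhal}, and Choi~\cite{Choi} observed that a TFIM with small enough $XX$ couplings can be ``eventually stoquastic''. To our knowledge, no size-independent window of positivity was known for general Ising couplings.

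Here we establish such a window and determine its width up to a constant factor. The Ising couplings may be frustrated, long-ranged with bounded strength per site, and much larger than the transverse field. Ordered, glassy and critical ground states are therefore all covered. Within the window we settle the proviso of Ref.~\cite{Simard}. On graphs of bounded degree, we also show that the window separates a classically verifiable regime from a QMA-complete one, up to a constant factor in the exchange strength.

In Sec.~\ref{sec:methods}, we define the Hamiltonians and describe the method. In Sec.~\ref{sec:results}, we state the theorems and outline their proofs. Section~\ref{sec:conclusions} discusses limitations and open problems. Complete proofs are in Appendices~\ref{app:positivity}--\ref{app:examples}.

\section{Methods}
\label{sec:methods}

We introduce the model in Sec.~\ref{sec:model} and the smallness condition in Sec.~\ref{sec:admissible}. Section~\ref{sec:idea} explains why the negative terms can be resummed.

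\subsection{Spin arrays and the studied Hamiltonian}
\label{sec:model}

Let $X_i,Y_i,Z_i$ be the Pauli matrices of $N$ spins. We label the $Z$-basis by $\sigma\in\{\pm1\}^N$ and write $\sigma^i$ for $\sigma$ with spin $i$ flipped. We consider
\begin{equation}
H=-\sum_i\Omega_iX_i+\sum_a g_aP_a,\qquad \Omega_i\geq\Omega>0 .
\label{eq:H}
\end{equation}
The $g_a$ are real. Each $P_a$ is a Pauli string with nonempty support $S_a$ of size at most $k$, where $k\geq2$. It contains an even number of $Y$ factors, so that $H$ is a real matrix. The sign of each $\Omega_i$ is a convention, since conjugation by $Z_i$ reverses it.

Let $m_a$ be the number of spins flipped by $P_a$, namely its number of $X$ and $Y$ factors. The strength per site of the terms that flip $m$ spins is
\begin{equation}
\lambda_m=\max_i\sum_{a:\ i\in S_a,\ m_a=m}|g_a|,
\end{equation}
and we set $\Lambda=\max\{\lambda_0,\Omega\}$. Our main example is the TFIM with exchange,
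\begin{align}
H={}&-\Omega\sum_iX_i+\sum_i\delta_iZ_i+\sum_{i<j}J_{ij}Z_iZ_j\nonumber\\
&+\sum_{i<j}K_{ij}\,(X_iX_j+Y_iY_j),
\label{eq:XY}
\end{align}
where $\delta_i$, $J_{ij}$ and $K_{ij}$ have arbitrary signs. In this case $\lambda_0=\max_i(|\delta_i|+\sum_j|J_{ij}|)$, $\lambda_1=0$, and
\begin{equation}
\kappa\equiv\lambda_2=2\max_i\sum_j|K_{ij}| .
\end{equation}

\subsection{Admissible perturbations}
\label{sec:admissible}

Let $\eta_k=k^{-1}(1+2/k)^{-k}$, so that $\eta_2=1/8$. Given $\tau>0$, we call $H$ \emph{$\tau$-admissible} if
\begin{equation}
t\sum_{m=0}^k\lambda_m\coth^m(\Omega t)\leq\eta_k
\quad\text{for all }t\in[\tau,2\tau].
\label{eq:admissible}
\end{equation}
Two sufficient conditions are checked at the end of Appendix~\ref{app:positivity}. The model \eqref{eq:XY} is $\tau$-admissible with $\tau=1/(25\Lambda)$ if
\begin{equation}
\kappa\Lambda\leq\Omega^2/300 .
\label{eq:twobody}
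\end{equation}
The general model \eqref{eq:H} is $\tau$-admissible with $\tau=\eta_k/(4\Lambda)$ if
\begin{equation}
\lambda_m\leq \epsilon_k\,\Omega^m/\Lambda^{m-1}\qquad(1\leq m\leq k),
\label{eq:kbody}
\end{equation}
where $1/\epsilon_k=\sum_{m=1}^k(5/\eta_k)^m$. Neither condition involves $N$, and neither limits the ratio $\Lambda/\Omega$.

Admissible Hamiltonians need not be stoquastic in disguise. In Appendix~\ref{app:examples} we give instances of Eq.~\eqref{eq:XY}, with arbitrarily small $\kappa$, that no diagonal unitary and no product of single-spin unitaries makes stoquastic.

\subsection{Resummation over a finite time step}
\label{sec:idea}

During an imaginary time $t\ll1/\Omega$, an exchange term flips two spins with an amplitude of order $\kappa t$, possibly negative. The transverse field flips the same pair with a positive amplitude of order $(\Omega t)^2$, which dominates once $t\gg\kappa/\Omega^2$. The Ising terms remain a small correction while $t\ll1/\Lambda$. Both requirements can be met when $\kappa\Lambda\ll\Omega^2$.

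This comparison is only local. In a large array, the exchange terms act a number of times proportional to $N$. We therefore fix a matrix element, divide it by its value in the transverse field alone, and write the quotient as a sum over disjoint clusters. Adding the sites one at a time expresses the quotient as a product of $N$ real factors close to one.

The inductive treatment of such sums is standard~\cite{GruberKunz,Dobrushin,Bissacot}, and related expansions approximate high-temperature partition functions~\cite{MannHelmuth} and short-time dynamics~\cite{WildAlhambra}. The additional ingredient here is a bound on cluster weights that holds for every pair of configurations, including pairs that differ on all sites.

\section{Results}
\label{sec:results}

Section~\ref{sec:positivity} contains the main theorem. We apply it to Hamiltonian learning in Sec.~\ref{sec:bijection} and to computational complexity in Sec.~\ref{sec:complexity}. Section~\ref{sec:optimal} shows that the scaling of its hypotheses is optimal.

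\subsection{Positivity without stoquasticity}
\label{sec:positivity}

\begin{theorem}[Perron-Frobenius theorem for admissible Hamiltonians]
\label{thm:PF}
Let $H$ be of the form \eqref{eq:H} and $\tau$-admissible, and set $R=2\coth(\Omega\tau)$. For all $\beta\geq\tau$, all configurations $\sigma,\sigma'$ and all sites $i$,
\begin{equation}
0<\langle\sigma^i|e^{-\beta H}|\sigma'\rangle
\leq R\,\langle\sigma|e^{-\beta H}|\sigma'\rangle .
\label{eq:harnack}
\end{equation}
The ground state $\Psi$ is nondegenerate, and its phase can be chosen so that $0<\Psi(\sigma^i)\leq R\,\Psi(\sigma)$ for all $\sigma$ and $i$.
\end{theorem}

The proof, in Appendix~\ref{app:positivity}, has two steps. The cluster expansion gives Eq.~\eqref{eq:harnack} for $\beta\in[\tau,2\tau]$. Multiplying positive matrices then extends it to every larger $\beta$. The expansion is never used at low temperature, which is why phase transitions do not obstruct the argument.

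In particular, the ground level never crosses another level along a path of admissible Hamiltonians. The ground state is also the square root of its snapshot distribution, as for the unperturbed TFIM.

\subsection{Bijection between interactions and correlators}
\label{sec:bijection}

Write $H(J)$ for the Hamiltonian \eqref{eq:H} as a function of the coefficients $J_{ij}$ of $Z_iZ_j$, with all other coefficients fixed. Fix $\beta\in[\tau,\infty]$. Let $F(J)$ be the free energy and $c_{ij}=\langle Z_iZ_j\rangle$ the equilibrium correlators. For $\beta=\infty$ these are the ground-state energy and the correlators of a ground state. For a graph $G$, let $\|\cdot\|_G$ be the Euclidean norm over its edges.

\begin{theorem}[Hohenberg-Kohn-Henderson theorem for admissible Hamiltonians]
\label{thm:HKH}
Let $H(J)$ be $\tau$-admissible. Let $J'$ differ from $J$ only on a graph $G$ of maximum degree $d$, and let $\Gamma$ bound $\Omega_i+\sum_{a:\,i\in S_a}|g_a|$ at every site of $H(J')$. Set
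\begin{equation}
\alpha=\big[4(k+1)\,\Gamma\,d^3R^6\big]^{-1}.
\end{equation}
Then
\begin{equation}
F(J')\leq F(J)+(J'-J)\cdot c-\alpha\|J'-J\|_G^2 ,
\label{eq:concave}
\end{equation}
and the correlators $c'$ of $H(J')$ satisfy
\begin{equation}
\|J'-J\|_G\leq\alpha^{-1}\|c'-c\|_G .
\label{eq:lipschitz}
\end{equation}
Taking $G$ complete shows that no $J'\neq J$, admissible or not, has the same correlators as $J$.
\end{theorem}

The proof, in Appendix~\ref{app:bijection}, lowers the energy of $H(J')$ by slightly rotating the equilibrium state of $H(J)$. Theorem~\ref{thm:PF} ensures that the first-order gains from different sites have the same sign. We use stationarity as in Ref.~\cite{Bairey}, and we pass from a curvature bound to a learning guarantee as in Ref.~\cite{Anshu}. The constants in general results on Gibbs states~\cite{Anshu,Chen} diverge at low temperature, whereas $\alpha$ does not depend on $\beta$.

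Equation~\eqref{eq:concave} also shows that a large array can be analyzed by simulating only small ones. Let $\mathcal J$ be a compact convex set of coupling matrices that agree outside $G$, all $\tau$-admissible with common $\tau$ and $\Gamma$. For a set $A$ of sites, let $G_A$ be the set of edges of $G$ inside $A$. Let $E_A(J)$ be the ground-state energy of the terms supported in $A$, and let $b_A$ be the sum of $|g_a|$ over the terms of $H(J)$ that meet both $A$ and its complement.

\begin{corollary}[Learning from a window]
Let $J\in\mathcal J$, and let $\hat c$ be the empirical correlators of $N_{\rm smpl}$ independent $Z$-basis snapshots of the ground state of the full array. If $\hat J$ maximizes $E_A(J')-\sum_{e\in G_A}J'_e\hat c_e$ over $J'\in\mathcal J$, then
\begin{equation}
\mathbb E\,\|\hat J-J\|_{G_A}^2\leq\frac{16\,b_A}{\alpha}
+\frac{4\,|G_A|}{\alpha^2N_{\rm smpl}} .
\end{equation}
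\end{corollary}

Consider, for instance, a finite-range model on the square lattice with unknown nearest-neighbor couplings. An $L\times L$ window gives a mean squared error per coupling of $O(1/L+1/N_{\rm smpl})$, independently of $N$. This is a rigorous counterpart, for a variational estimator, of the size extrapolation observed in Ref.~\cite{Simard}.

\subsection{A threshold in computational complexity}
\label{sec:complexity}

The ground-energy problem asks whether the lowest eigenvalue is at most $E_-$ or at least $E_+$, where $E_+-E_-\geq1/\mathrm{poly}(N)$. We take rational coefficients and set $\Omega=1$.

\begin{theorem}[Complexity threshold]
\label{thm:complexity}
Consider the model \eqref{eq:XY} on interaction graphs of fixed maximum degree $d$, with $\Lambda\leq\mathrm{poly}(N)$.

(a) Suppose $\kappa\Lambda\leq1/300$, and let $\tau=1/(25\Lambda)$. Each entry of the positive matrix $e^{-\tau H}$ can be computed to relative error $\varepsilon$, deterministically, in time polynomial in the input size and $1/\varepsilon$. The ground-energy problem lies in AM.

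(b) For each fixed rational $J_0\geq1$, the ground-energy problem restricted to $d=6$, $3J_0\leq\Lambda\leq6J_0$ and $\kappa\Lambda\leq24$ is QMA-complete.
\end{theorem}

Part (a) provides an exact path integral with positive, efficiently computable weights. It also shows that exchange below the threshold cannot make the problem QMA-hard unless $\mathrm{QMA}\subseteq\mathrm{AM}$. For part (b), exchange of order $\Omega^2/\Lambda$ makes the ground level of a triangle doubly degenerate, and weak Ising couplings between triangles then act as noncommuting interactions. Both proofs are in Appendix~\ref{app:complexity}.

\subsection{Optimality of the conditions}
\label{sec:optimal}

Two small examples, worked out in Appendix~\ref{app:examples}, show that only the constants in Eqs.~\eqref{eq:twobody} and \eqref{eq:kbody} can be improved. \textbf{i}) For two atoms governed by Eq.~\eqref{eq:XY}, the bijection can fail as soon as $\kappa\Lambda>\Omega^2$. \textbf{ii}) For every $m$ and every $\Lambda\geq m\Omega$, a single term of strength $\lambda_m=m\,\Omega^m/\Lambda^{m-1}$ can destroy positivity of the ground state.

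\section{Conclusions and discussion}
\label{sec:conclusions}

We have shown that every TFIM with a field on each site has a neighborhood of real few-body Hamiltonians whose ground states are unique and positive. The size of this neighborhood depends only on local energy scales. For exchange interactions, the single parameter $\kappa\Lambda/\Omega^2$ controls positivity, the identification of the Ising couplings and, at bounded degree, the onset of QMA-hardness.

Our results have four main limitations. \textbf{i}) The constants are conservative, and we have not located an exact threshold. \textbf{ii}) Positive weights do not imply efficient sampling, since the TFIM itself contains hard instances. We also leave open whether AM can be replaced by StoqMA in Theorem~\ref{thm:complexity}. \textbf{iii}) The proof needs real matrix elements. For complex perturbations it shows only that the entries of $e^{-tH}$ do not vanish for $t\in[\tau,2\tau]$. \textbf{iv}) All exchange terms must be weak, including those with the stoquastic sign. Allowing strong stoquastic exchange would give exact sign rules for weakly frustrated XY and Heisenberg magnets in a suitable transverse field, and appears to need a different resummation.

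\appendix

\section{Proof of positivity}
\label{app:positivity}

In this Appendix we prove three lemmas and then Theorem~\ref{thm:PF}. Set
\begin{equation}
u=\frac{k+1}{k},\quad q=\frac{k+2}{k},\quad
\theta=(k+2)\ln\frac{k+2}{k+1}>1 .
\end{equation}
Fix $t\in[\tau,2\tau]$, two configurations $\sigma,\sigma'$, and $z\in\mathbb C$ with $|z|\leq\theta$. Theorem~\ref{thm:PF} needs only $z=1$; the other values are used in Appendix~\ref{app:complexity}. Define
\begin{equation}
x_a=|z|\,t\,|g_a|\coth^{m_a}(\Omega t),\qquad y_a=e^{x_a}-1 .
\end{equation}
Since $q^{k-1}\eta_k=1/(k+2)$, admissibility gives, for every $i$,
\begin{equation}
q^{k-1}\sum_{a:\,i\in S_a}x_a\leq\ln\frac{k+2}{k+1}.
\label{eq:small}
\end{equation}

For a set $\gamma$ of terms, let $S_\gamma=\bigcup_{a\in\gamma}S_a$, $y_\gamma=\prod_{a\in\gamma}y_a$ and $V_\gamma=\sum_{a\in\gamma}g_aP_a$. Two terms are adjacent if their supports meet, and connectedness refers to this adjacency. With $H_0=-\sum_i\Omega_iX_i$, put
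\begin{align}
\mathcal Z(\gamma)&=\frac{\langle\sigma|e^{-t(H_0+zV_\gamma)}|\sigma'\rangle}
{\langle\sigma|e^{-tH_0}|\sigma'\rangle},\\
W(\gamma)&=\sum_{\gamma'\subseteq\gamma}(-1)^{|\gamma\setminus\gamma'|}\mathcal Z(\gamma').
\end{align}
The denominator is a product over sites of $\cosh(\Omega_it)$ or $\sinh(\Omega_it)$, so it is positive. The factors from sites outside $S_\gamma$ cancel. Hence $\mathcal Z(\gamma)$ depends only on the restrictions of $\sigma,\sigma'$ to $S_\gamma$. Both $\mathcal Z$ and $W$ are multiplicative over sets with disjoint supports, and $\mathcal Z(\gamma)=\sum_{\gamma'\subseteq\gamma}W(\gamma')$.

\begin{lemma}
\label{lem:weight}
For every set $\gamma$ of terms, $|W(\gamma)|\leq y_\gamma$.
\end{lemma}

\begin{proof}
Expand the numerator of $\mathcal Z(\gamma)$ in its Dyson series. A word $(a_1,\dots,a_n)$ in the terms of $\gamma$ contributes $\prod_l(-zg_{a_l})$ times the integral, over $0\leq s_1\leq\dots\leq s_n\leq t$, of
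\begin{equation}
\langle\sigma|e^{-(t-s_n)H_0}P_{a_n}\cdots
e^{-(s_2-s_1)H_0}P_{a_1}e^{-s_1H_0}|\sigma'\rangle .
\label{eq:dyson}
\end{equation}
This expression factorizes over sites. Every Pauli matrix commutes or anticommutes with $X$. The operator at site $i$ can therefore be written as $Qe^{v\Omega_iX}$, where $|v|\leq t$ and $Q$ is the ordered product of the Pauli factors at that site.

If the word flips site $i$ an even number of times, $Q$ is diagonal with entries of modulus one. The matrix element then has modulus $\cosh(v\Omega_i)$ when $\sigma_i=\sigma_i'$ and $|\sinh(v\Omega_i)|$ otherwise. In both cases it is at most $\langle\sigma_i|e^{t\Omega_iX}|\sigma_i'\rangle$. If the number of flips is odd, $\cosh$ and $\sinh$ exchange roles, and the same bound holds with an extra factor $\coth(\Omega t)$.

At most $\sum_lm_{a_l}$ sites are flipped an odd number of times, and the integration domain has volume $t^n/n!$. After division by $\langle\sigma|e^{-tH_0}|\sigma'\rangle$, the word thus contributes at most $\prod_lx_{a_l}/n!$ in modulus. By inclusion-exclusion, $W(\gamma)$ retains exactly the words that use every term of $\gamma$. Summing the bound over these words gives $\prod_{a\in\gamma}(e^{x_a}-1)$.
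\end{proof}

\begin{lemma}
\label{lem:tree}
For every site $i$,
\begin{equation}
\sum_{\gamma\ \mathrm{connected},\ i\in S_\gamma}u^{|S_\gamma|-1}\,y_\gamma\leq\frac1{k+1}.
\label{eq:tree}
\end{equation}
\end{lemma}

\begin{proof}
Let $f_i^{(n)}$ be one plus the sum in Eq.~\eqref{eq:tree} restricted to $|\gamma|\leq n$. We prove by induction that $f_i^{(n)}\leq(k+2)/(k+1)$ for all $i$, or equivalently $uf_i^{(n)}\leq q$. This is true for $n=0$.

Take a connected $\gamma$ with $i\in S_\gamma$ and $|\gamma|\leq n$, and remove all its terms that contain $i$. Each remaining component contains a site $j\in S_a\setminus\{i\}$ of some removed term $a$. Assign the component to one such pair $(a,j)$. Distinct components have disjoint supports, so they receive distinct pairs.

Thus $\gamma$ is specified by its terms at $i$ and, for each pair $(a,j)$, a set $\gamma_{aj}$. This set is either empty, or connected with $j$ in its support and at most $n-1$ terms. Moreover,
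\begin{equation*}
|S_\gamma|-1\leq\sum_{(a,j)}|S_{\gamma_{aj}}\cup\{j\}| .
\end{equation*}
Summing over all such choices can only overcount, so
\begin{align*}
f_i^{(n)}&\leq\prod_{a:\,i\in S_a}\Big(1+y_a\prod_{j\in S_a\setminus\{i\}}uf_j^{(n-1)}\Big)\\
&\leq\prod_{a:\,i\in S_a}\big(1+q^{k-1}y_a\big)
\leq\exp\Big(q^{k-1}\!\!\sum_{a:\,i\in S_a}\!\!x_a\Big).
\end{align*}
The last step is Bernoulli's inequality, $1+ry\leq(1+y)^r$ for $r\geq1$. Equation~\eqref{eq:small} completes the induction.
\end{proof}

For a set $U$ of sites, define $\Xi(U)=\mathcal Z(\{a:S_a\subseteq U\})$, so that $\Xi(\emptyset)=1$.

\begin{lemma}
\label{lem:ratio}
No $\Xi(U)$ vanishes, and for all $i\in U$,
\begin{equation}
\left|\frac{\Xi(U)}{\Xi(U\setminus\{i\})}-1\right|\leq\frac1{k+1}.
\label{eq:ratio}
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $|U|$. In $\Xi(U)=\sum_{\gamma:\,S_\gamma\subseteq U}W(\gamma)$, separate the component whose support contains $i$, if there is one. This gives
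\begin{equation*}
\Xi(U)=\Xi(U\setminus\{i\})+
\sum_{\substack{\gamma\ \mathrm{connected}\\ i\in S_\gamma\subseteq U}}
W(\gamma)\,\Xi(U\setminus S_\gamma).
\end{equation*}
By the induction hypothesis, deleting one site from a proper subset of $U$ increases $|\Xi|$ by a factor of at most $(k+1)/k=u$. Hence
\begin{equation*}
|\Xi(U\setminus S_\gamma)|\leq u^{|S_\gamma|-1}\,|\Xi(U\setminus\{i\})| .
\end{equation*}
Lemmas~\ref{lem:weight} and \ref{lem:tree} now yield Eq.~\eqref{eq:ratio}, which implies $\Xi(U)\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PF}]
Set $z=1$, and let $[N]$ be the set of all sites. Every $\Xi(U)$ is real because every $P_a$ is real. By Lemma~\ref{lem:ratio}, $\Xi([N])$ is a product of $N$ real ratios, each between $k/(k+1)$ and $(k+2)/(k+1)$. Therefore
\begin{equation}
\langle\sigma|e^{-tH}|\sigma'\rangle=\langle\sigma|e^{-tH_0}|\sigma'\rangle\;\Xi([N])>0 .
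\label{eq:entry}
\end{equation}

Now flip $\sigma_i$. The first factor grows by at most $\coth(\Omega t)$. Since $\Xi([N]\setminus\{i\})$ does not depend on $\sigma_i$, the second factor grows by at most $(k+2)/k\leq2$. This proves Eq.~\eqref{eq:harnack} for $\beta\in[\tau,2\tau]$.

Any $\beta\geq\tau$ equals $nt$ with $n=\lfloor\beta/\tau\rfloor$ and $t\in[\tau,2\tau]$. The matrix $e^{-\beta H}=(e^{-tH})^n$ is positive, and it inherits Eq.~\eqref{eq:harnack} from its leftmost factor.

By Perron's theorem, the largest eigenvalue of the positive matrix $e^{-\tau H}$ is simple and has a positive eigenvector. This eigenvector is the ground state $\Psi$. The bound on its ratios follows from $\Psi\propto e^{-\tau H}\Psi$.
\end{proof}

It remains to check the two sufficient conditions. Assume Eq.~\eqref{eq:twobody}, which implies $\kappa\leq\Lambda/300$. Since $\coth^2x\leq1+x^{-2}$, the left side of Eq.~\eqref{eq:admissible} is at most the convex function $t(\Lambda+\kappa)+\kappa/(\Omega^2t)$. With $\tau=1/(25\Lambda)$, its values at $\tau$ and $2\tau$ are at most
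\begin{equation*}
\frac{301}{7500}+\frac1{12}<\frac18
\quad\text{and}\quad
\frac{602}{7500}+\frac1{24}<\frac18 .
\end{equation*}
Assume instead Eq.~\eqref{eq:kbody}, with $\tau=\eta_k/(4\Lambda)$. For $t\geq\tau$ we have $\coth(\Omega t)\leq1+1/(\Omega\tau)\leq5\Lambda/(\eta_k\Omega)$. The terms with $m\geq1$ in the sum then add up to at most $\Lambda$, and the left side of Eq.~\eqref{eq:admissible} is at most $4\tau\Lambda=\eta_k$.

\section{Proof of the bijection and of its stability}
\label{app:bijection}

\begin{proof}[Proof of Theorem~\ref{thm:HKH}]
Let $w=J'-J$, viewed as a symmetric matrix with zero diagonal. We may assume $w\neq0$. Let $\rho$ be the equilibrium state of $H=H(J)$, write $H'=H(J')$, and define
\begin{equation*}
h_i=\sum_jw_{ij}Z_j,\qquad B=\sum_iY_ih_i ,
\end{equation*}
together with $f(s)=\tr(e^{isB}\rho\,e^{-isB}H')$. A unitary preserves entropy, so the variational principle gives, for every real $s$,
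\begin{equation}
F(J')\leq F(J)+w\cdot c+f(s)-f(0).
\label{eq:trial}
\end{equation}

We first bound $f'(0)$ from below. Since $\rho$ commutes with $H$ and $[Z,Y]=-2iX$,
\begin{equation*}
f'(0)=\langle i[H'-H,B]\rangle=2\sum_i\langle X_ih_i^2\rangle .
\end{equation*}
Let $p(\sigma)=\langle\sigma|\rho|\sigma\rangle$. Theorem~\ref{thm:PF} and the symmetry of $\rho$ give
\begin{equation*}
\langle\sigma^i|\rho|\sigma\rangle\geq p(\sigma)/R,\qquad p(\sigma^j)\geq p(\sigma)/R^2 .
\end{equation*}
The first inequality implies $\langle X_ih_i^2\rangle\geq R^{-1}\mathbb E_p[h_i^2]$. By the second, the variance of $\sigma_j$ given all other spins is at least $4R^2/(1+R^2)^2\geq R^{-2}$. Hence $\mathbb E_p[h_i^2]\geq R^{-2}w_{ij}^2$ for every $j$. Each row of $w$ has at most $d$ nonzero entries, so
\begin{equation}
f'(0)\geq\frac{2}{R^3}\sum_i\max_jw_{ij}^2\geq\frac{4\|w\|_G^2}{dR^3}.
\label{eq:first}
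\end{equation}

Next we bound $|f''(s)|\leq\|[B,[B,H']]\|$. Put $\ell_i=\sum_j|w_{ij}|$ and write $B=\sum_{i<j}w_{ij}(Y_iZ_j+Z_iY_j)$. Let $P$ be a Pauli string with support $S$, where $|S|\leq k$. In $[B,[B,P]]$, the first pair must meet $S$, and the second must meet $S$ or the first pair. Each commutator with $Y_iZ_j+Z_iY_j$ multiplies the norm by at most $4$. Thus
\begin{align*}
\|[B,[B,P]]\|&\leq16\sum_{i\in S}\sum_j|w_{ij}|\Big(\ell_j+\sum_{l\in S}\ell_l\Big)\\
&\leq16\sum_{i\in S}\Big(\sum_j|w_{ij}|\,\ell_j+k\,\ell_i^2\Big).
\end{align*}
Sum over all terms of $H'$, including the transverse field. Since $\sum_{i,j}|w_{ij}|\ell_j=\sum_j\ell_j^2\leq2d\|w\|_G^2$, we obtain
\begin{equation}
|f''(s)|\leq M\equiv32(k+1)\,\Gamma d\,\|w\|_G^2 .
\label{eq:second}
\end{equation}

Choose $s=-f'(0)/M$. Equations~\eqref{eq:first} and \eqref{eq:second} give
\begin{equation*}
f(s)-f(0)\leq-\frac{f'(0)^2}{2M}\leq-\alpha\|w\|_G^2 ,
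\end{equation*}
and Eq.~\eqref{eq:concave} follows from Eq.~\eqref{eq:trial}. Using the equilibrium state of $H'$ as a trial state for $H$ gives $F(J)\leq F(J')-w\cdot c'$. Adding the two inequalities yields $\alpha\|w\|_G^2\leq w\cdot(c-c')$, and the Cauchy-Schwarz inequality gives Eq.~\eqref{eq:lipschitz}.
\end{proof}

\begin{proof}[Proof of the Corollary]
All norms and scalar products are taken over $G_A$. Let $c$ be the true correlators of the full array, and let $H_A$ be the sum of the terms supported in $A$. As a trial state for the full array, take the product of the ground state of $H_A(J)$ and the true reduced state outside $A$. This shows that $\langle H_A(J)\rangle\leq E_A(J)+2b_A$.

Set $\Phi(J')=E_A(J')-J'\cdot c$. Using the true reduced state on $A$ as a trial state for $H_A(J')$ gives
\begin{equation*}
\Phi(J')\leq\Phi(J)+2b_A\qquad(J'\in\mathcal J).
\end{equation*}
Let $w=\hat J-J$ and $\bar J=(J+\hat J)/2\in\mathcal J$. Deleting terms preserves admissibility, so Eq.~\eqref{eq:concave} applies to $H_A(\bar J)$ with the displacements $\pm w/2$. Adding the two resulting inequalities gives
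\begin{equation*}
\Phi(J)+\Phi(\hat J)\leq2\Phi(\bar J)-\tfrac{\alpha}{2}\|w\|^2 .
\end{equation*}
The definition of $\hat J$ implies $\Phi(\hat J)\geq\Phi(J)-\|w\|\,\|\hat c-c\|$. Therefore
\begin{align*}
\tfrac\alpha2\|w\|^2&\leq4b_A+\|w\|\,\|\hat c-c\|\\
&\leq4b_A+\tfrac\alpha4\|w\|^2+\tfrac1\alpha\|\hat c-c\|^2 .
\end{align*}
The claim follows because $\mathbb E\|\hat c-c\|^2\leq|G_A|/N_{\rm smpl}$.
\end{proof}

\section{Proof of the complexity threshold}
\label{app:complexity}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(a)]
We evaluate $\Xi([N])$ at $t=\tau$ by Taylor interpolation~\cite{Barvinok,PatelRegts}. By Lemma~\ref{lem:ratio}, $\ln\Xi([N])$ is a sum of $N$ principal logarithms of numbers within $1/3$ of one. It is therefore analytic in $z$ and bounded by $N$ on $|z|\leq\theta$. Its $n$th Taylor coefficient is at most $N\theta^{-n}$ in modulus. Truncating at order $n_0=O(\log(N/\varepsilon))$ gives an additive error of at most $\varepsilon/4$ at $z=1$.

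To compute the coefficients, introduce the formal power series
\begin{equation*}
\phi(\gamma)=\sum_{\gamma'\subseteq\gamma}(-1)^{|\gamma\setminus\gamma'|}\ln\mathcal Z(\gamma'),
\end{equation*}
so that $\ln\Xi([N])=\sum_\gamma\phi(\gamma)$. Multiplicativity of $\mathcal Z$ makes $\phi(\gamma)$ vanish for disconnected $\gamma$. By inclusion-exclusion, each monomial of $\phi(\gamma)$ contains every variable $zg_a$ with $a\in\gamma$, so $\phi(\gamma)=O(z^{|\gamma|})$.

Only connected sets of at most $n_0$ terms are therefore needed. At fixed degree there are $Ne^{O(n_0)}$ of them, and they can be listed in polynomial time by adding one adjacent term at a time. Each has at most $2^{n_0}$ subsets and involves at most $2n_0$ spins. The required coefficients follow by exponentiating matrices of polynomial size, with entries that are polynomials in $z$ modulo $z^{n_0+1}$. Polynomially many bits of precision suffice, because $\tau H$ has bounded strength per site and the denominator of $\mathcal Z$ is at least $2^{-\mathrm{poly}(N)}$. Equation~\eqref{eq:entry} then gives the desired entry.

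The step from positive computable entries to AM follows Ref.~\cite{BDOT}. We may assume that $|E_\pm|\leq\mathrm{poly}(N)$. Choose a polynomially bounded integer $n$ with $n\tau(E_+-E_-)\geq N+5$, and set $Q=e^{-n\tau E_-}$. The sum
\begin{equation*}
\tr e^{-n\tau H}=\sum_{\sigma^{(1)},\dots,\sigma^{(n)}}\ \prod_{l=1}^n
\langle\sigma^{(l)}|e^{-\tau H}|\sigma^{(l+1)}\rangle ,
\end{equation*}
with $\sigma^{(n+1)}=\sigma^{(1)}$, is at least $Q$ in the low-energy case. In the high-energy case it is at most $2^Ne^{-n\tau E_+}\leq Q/100$.

By Eq.~\eqref{eq:entry} and Lemma~\ref{lem:ratio}, each path weight lies between $2^{-r}$ and $2^r$ for some $r=\mathrm{poly}(N)$. For each path we can thus compute, deterministically, an integer $\nu$ within a factor of two of $2^{r+2}$ times its weight. Membership in the set of pairs $(\text{path},j)$ with $1\leq j\leq\nu$ is decidable in polynomial time. This set has size at least $2^{r+2}Q/2$ in the first case and at most $2^{r+2}Q/50$ in the second. The Goldwasser-Sipser protocol~\cite{GS} distinguishes in AM whether such a set has size at least $2s$ or at most $s$, for a given $s$. This completes the proof.
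\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(b)]
Membership in QMA holds for all local Hamiltonians. For hardness we use Theorem~3 of Ref.~\cite{PM}, applied to the interaction $XX+ZZ$. It states that the ground-energy problem is QMA-complete for
\begin{equation*}
H_{\rm t}=\sum_{\langle x,y\rangle}r_{xy}\,(X_xX_y+Z_xZ_y)
\end{equation*}
on the square lattice, with polynomially bounded real weights. We may round the weights to rational numbers.

We encode each of the $n$ qubits in three spins, as in Refs.~\cite{DiVincenzo,CubittMontanaro}. With $K=1/J_0$ and $\vec\sigma_i=(X_i,Y_i,Z_i)$, each triangle carries the Hamiltonian
\begin{equation*}
h=\sum_{i=1}^3(J_0Z_i-X_i)+\sum_{i<j}\big(J_0Z_iZ_j+K\,\vec\sigma_i\cdot\vec\sigma_j\big).
\end{equation*}
It conserves total spin, since $\sum_{i<j}Z_iZ_j=[(\sum_iZ_i)^2-3]/2$. The operator $\sum_{i<j}\vec\sigma_i\cdot\vec\sigma_j$ equals $-3$ for spin $1/2$ and $+3$ for spin $3/2$.

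The spin-$1/2$ sector is $\mathbb C^2\otimes\mathbb C^2$, with the total spin acting on the first factor and permutations on the second. There
\begin{equation*}
h=-J_0-3K+(J_0Z-X)\otimes1 .
\end{equation*}
The lowest level, $e_0=-J_0-3K-(J_0^2+1)^{1/2}\leq-2J_0-3K$, is doubly degenerate. The next one lies at least $2J_0\geq2K$ higher.

In the spin-$3/2$ sector, use the basis $\sum_iZ_i=-3,-1,1,3$. The quadratic form of $h+2J_0-3K$ on a real vector $v$ is
\begin{align*}
&2J_0v_1^2+2J_0v_3^2+8J_0v_4^2\\
&\quad-2\sqrt3\,v_1v_2-4v_2v_3-2\sqrt3\,v_3v_4 .
\end{align*}
Absorb the three cross terms into the three squares, in order. What remains is at least $-(\tfrac32+2)Kv_2^2-\tfrac38Kv_3^2\geq-\tfrac72K|v|^2$. Hence $h\geq-2J_0-K/2\geq e_0+\tfrac52K$ in this sector. The ground space of $h$ is thus one qubit, protected by a gap of at least $\Delta=2K$.

By the Wigner-Eckart theorem, the compression of $\vec\sigma_i$ to the spin-$1/2$ sector has the form $\vec\sigma\otimes M_i$. Let $\{i,j,l\}=\{1,2,3\}$. Taking the scalar product with $\vec\sigma_1+\vec\sigma_2+\vec\sigma_3$ gives
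\begin{equation*}
3M_i=-\vec\sigma_j\cdot\vec\sigma_l=1-2s_i ,
\end{equation*}
where $s_i$ represents the transposition of $j$ and $l$. In the two-dimensional representation of the permutation group, we can choose $s_i=\cos(2\pi i/3)Z+\sin(2\pi i/3)X$. Then
\begin{equation*}
\sum_is_i=0,\qquad\sum_is_i\otimes s_i=\tfrac32(X\otimes X+Z\otimes Z).
\end{equation*}
On the ground space of $h$, the operator $Z_i$ compresses to $\mu M_i$, where $\mu^2=J_0^2/(J_0^2+1)\geq1/2$.

Now couple the triangles by Ising terms only:
\begin{equation*}
H=\sum_xh_x+\varepsilon V,\qquad
V=\sum_{\langle x,y\rangle}r_{xy}\sum_{i=1}^3Z_{x,i}Z_{y,i}.
\end{equation*}
The compression of $V$ to the ground space of $\sum_xh_x$ is
\begin{equation*}
V_0=\frac{\mu^2}{3}\sum_{\langle x,y\rangle}r_{xy}+\frac{2\mu^2}{3}H_{\rm t}.
\end{equation*}
Let $v_0$ be its lowest eigenvalue, and assume $0<\varepsilon\|V\|\leq\Delta/4$. If a unit vector has a component of norm $b$ outside that ground space, its energy is at least
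\begin{equation*}
ne_0+\varepsilon v_0+(\Delta-2\varepsilon\|V\|)\,b^2-2\varepsilon\|V\|\,b .
\end{equation*}
Minimizing over $b$, and using the variational upper bound, we find that the ground-state energy $E$ obeys
\begin{equation*}
0\leq ne_0+\varepsilon v_0-E\leq2\varepsilon^2\|V\|^2/\Delta .
\end{equation*}
A sufficiently small inverse-polynomial rational $\varepsilon$ therefore preserves an inverse-polynomial promise gap.

Finally, $H$ has the form \eqref{eq:XY}, with degree at most $6$ and $\kappa=4K$. For small $\varepsilon$,
\begin{equation*}
3J_0\leq\Lambda\leq3J_0+2K+4\varepsilon\max|r_{xy}|\leq6J_0 ,
\end{equation*}
so that $\kappa\Lambda\leq24$.
\end{proof}

\section{Examples}
\label{app:examples}

\textit{Signs that diagonal and product unitaries cannot remove.} Suppose that $K_{ij}>0$ in Eq.~\eqref{eq:XY}, and take $\sigma_i\neq\sigma_j$. Flip $i$, then $j$, then both together. Along this closed loop, the entries of $-H$ multiply to $-2K_{ij}\Omega^2<0$. Diagonal unitaries preserve this product, so they cannot make $H$ stoquastic.

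Suppose further that $J_{ij}=K_{ij}>0$ on the three edges of a triangle. Single-spin unitaries turn these couplings into positive multiples of $\vec\sigma_i^{\,T}O_{ij}\vec\sigma_j$, where $O_{ij}\in SO(3)$ and $O_{12}O_{23}O_{31}=1$. A stoquastic Hamiltonian is real, so it has no string with a single $Y$. This forces $(O_{ij})_{yy}=\pm1$. Its double-flip entries require $(O_{ij})_{xx}\pm(O_{ij})_{yy}\leq0$, and hence $(O_{ij})_{xx}=-1$. Each $O_{ij}$ then reverses the $x$-axis, which contradicts $O_{12}O_{23}O_{31}=1$.

\textit{Failure of the bijection.} Take two atoms with $\delta_i=0$, $J_{12}=J\geq\Omega$ and $K_{12}=K>0$, so that $\kappa\Lambda=2KJ$. The singlet has energy $-J-2K$. The other three energies are $J$ and $K\pm[(J-K)^2+4\Omega^2]^{1/2}$. The singlet is therefore the unique ground state exactly when $2K(J+K)>\Omega^2$. If $\kappa\Lambda>\Omega^2$, then $c_{12}=-1$ on a whole interval of values of $J$.

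\textit{Failure of positivity.} On $m$ spins, with $\Lambda\geq m\Omega$ and $g>0$, let
\begin{equation*}
H=\sum_{i=1}^m(\Lambda Z_i-\Omega X_i)+g\,X_1\cdots X_m .
\end{equation*}
Suppose that $H$ has a positive ground state. After averaging over permutations, its amplitude $\psi_n$ depends only on the number $n$ of spins equal to $+1$. The ground-state energy is at most $-m\Lambda$, so the eigenvalue equation gives, for $1\leq n\leq m$,
\begin{equation*}
2n\Lambda\psi_n+g\psi_{m-n}\leq\Omega\,[\,n\psi_{n-1}+(m-n)\psi_{n+1}] .
\end{equation*}
Downward induction from $n=m$ shows that $\psi_n\leq(\Omega/\Lambda)\psi_{n-1}$, because the induction hypothesis bounds $\Omega(m-n)\psi_{n+1}$ by $n\Lambda\psi_n$. The case $n=m$ then implies
\begin{equation*}
g\psi_0<m\Omega\psi_{m-1}\leq m\,\Omega^m\Lambda^{1-m}\psi_0 .
\end{equation*}
Thus no positive ground state exists when $g\geq m\,\Omega^m/\Lambda^{m-1}$.

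\end{document}
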